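# How Much Randomization Is Needed to Minimize Maximum Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual repeatedly chooses between two actions with unknown stationary payoff distributions on $[0,1]$ and discounts at factor $\delta$. We ask how many deterministic rules she must mix to attain minimax regret. Let $\gamma=(\sqrt5-1)/2$. Two rules suffice when $\delta\le1/2$, and at least four are needed when $1/2<\delta\le\gamma$. As $\delta$ increases to $\gamma$ the minimal number is $2\log_2\log_2\frac1{\gamma-\delta}+O(1)$. At $\delta=\gamma$ no finite number suffices. The lower bounds allow unlimited memory.

No deterministic rule attains minimax regret when $\delta\le0.896$, but deterministic rules are asymptotically minimax as $\delta$ tends to one.

*JEL classification:* D81, D83.

*Keywords:* two-armed bandit, minimax regret, randomization, purification.

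## 1 Introduction

Minimax regret recommends behavior that does not depend on a prior, but the behavior it recommends is usually random. Someone who has to carry out or defend such a recommendation will want to know how much of the randomness is essential.

We study this question in the discounted two-armed bandit with payoffs in $[0,1]$. Schlag (2003), extending Berry and Fristedt (1985), shows that minimax regret is attained by a *Bernoulli equivalent* rule. Such a rule replaces each payoff $x$ by a fresh lottery that yields 1 with probability $x$ and 0 otherwise, and so it mixes a continuum of deterministic rules. He singles out $\delta\le\gamma\approx0.618$ as the range in which the hardest problems are those where one action always pays 1 and the other always pays 0.

Schlag gives two results on dispensing with randomization. No deterministic rule attains minimax regret when $\delta\le\gamma$. Among stationary rules with a single round of memory, one initial coin toss is enough if and only if $\delta\le1/3$. This leaves open whether more memory can replace all randomization after the first round.

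We show that it can up to $\delta=1/2$ and that it cannot for $1/2<\delta\le\gamma$. The number of deterministic rules that must be mixed stays finite below $\gamma$, grows as
$$2\log_2\log_2\frac1{\gamma-\delta}+O(1),$$
and is infinite at $\gamma$. The number of fair coin tosses required is $\frac12\log_2\frac1{\gamma-\delta}+O(1)$. Both lower bounds also hold as $\delta$ approaches $\gamma$ from above. Up to $\gamma$ the effect is entirely due to interior payoffs, since one toss suffices there when payoffs are binary.

The double logarithm has a simple source. Suppose that $\delta=\gamma$ and that the first action pays $1-z$ and then 0. If the individual abandons this action with probability much smaller than $z$, she stays too long with bad actions. If she abandons it with probability much larger than $\sqrt z$, she leaves good actions too often. So for every small $z$ the mixture must contain an event with probability roughly between $z$ and $\sqrt z$. The sparsest way to provide such events is to use weights that are successive squares. We show that this necessary condition is essentially the only obstacle.

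We also compare deterministic and randomized rules for larger discount factors. The range in which deterministic rules cannot attain minimax regret is extended from $0.618$ to $0.896$. As $\delta\to1$, however, the cost of determinism is at most of order $(1-\delta)\log\frac1{1-\delta}$, which is negligible relative to minimax regret. Whether a deterministic rule is exactly minimax for some $\delta>0.896$ remains open.

The classical purification theorem of Dvoretzky, Wald and Wolfowitz (1951) concerns finitely many atomless distributions and does not apply here. In static treatment choice, Stoye (2009) uses the reduction to binary outcomes, and Montiel Olea, Qiu and Stoye (2023) select the least randomizing rule within a class of minimax regret rules. Their criterion is the set of data on which a rule randomizes. We know of no earlier result on the size of minimax mixtures in this bandit apart from the two of Schlag.

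Several of our tools are borrowed. The benchmark rule is the myopic rule of Feldman (1962) for means that sum to one (see also Bather, 1983, and Kobzar and Kohn, 2022), with a particular way of breaking ties. Replacing a lottery by a sequence of actions comes from repeated games (Sorin, 1986; Fudenberg and Maskin, 1991). Perturbing the deterministic decision problems is the method of Schlag (2003, Proposition 3).

Section 2 describes the model and Section 3 states the main result. Section 4 proves it, treating necessary conditions first. Section 5 deals with deterministic rules.

## 2 Decision Problems, Rules and Randomization

There are two actions, $a$ and $b$. A *decision problem* $D$ assigns to each action $c$ a payoff distribution $P_c$ on $[0,1]$. Choosing $c$ yields an independent draw from $P_c$, and only this draw is observed. A *deterministic rule* is a measurable map from finite histories of actions and payoffs to actions. A *rule* $\phi$ is a probability measure over deterministic rules.

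Call the action with the larger mean *better* and the other *worse*, breaking ties arbitrarily. Write their means as $1-u$ and $v$ and put $s=u+v$, so that the means differ by $1-s$. Let $p_t$ be the probability of choosing the worse action in round $t$. For $\delta\in(0,1)$, *regret* is
$$L_\delta(\phi,D)=(1-s)(1-\delta)\sum_{t\ge1}\delta^{t-1}p_t .$$
A rule *attains minimax regret* if its maximal regret equals $V(\delta)=\inf_\phi\sup_DL_\delta(\phi,D)$. It is convenient to work with
$$N_\delta=2\sum_{t\ge1}\delta^{t-1}p_t,\qquad R_\delta=(1-s)N_\delta=\frac{2L_\delta}{1-\delta}.$$
Both are nondecreasing in $\delta$.

Let $D_c$ be the problem in which $c$ always pays 1 and the other action always pays 0. If $\alpha_c$ is the probability of starting with $c$, then
$$R_\delta(\phi,D_a)\ge2\alpha_b,\qquad R_\delta(\phi,D_b)\ge2\alpha_a. \tag{1}$$
Hence $V(\delta)\ge(1-\delta)/2$, and every deterministic rule has maximal regret at least $1-\delta$.

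We measure randomization in two ways. Let $M(\delta)$ be the least number of deterministic rules in a mixture that attains minimax regret. Let $B(\delta)$ be the least $n$ such that minimax regret can be attained with at most $n$ tosses of a fair coin, that is, by a mixture whose weights are multiples of $2^{-n}$. Either may be infinite. Throughout, $\log$ is to base 2, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 A Characterization

### 3.1 The Score Rule

Suppose for now that payoffs are 0 (failure) or 1 (success). The *score rule* picks a first action with a fair coin and starts with a score of zero. The score rises by one after a success of the first action or a failure of the other action, and otherwise falls by one. The first action is chosen whenever the score is nonnegative. Equivalently, an action is abandoned as soon as its current run contains more failures than successes.

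For payoffs in $[0,1]$ we use the Bernoulli equivalent extension, whose regret depends only on the means. Write $N^*_\delta(u,v)$ for the value of $N_\delta$ under this rule, and let
$$U(\delta)=\frac{(\sqrt{1+\delta}-\sqrt\delta)^2}{2\delta}.$$

**Proposition 1** *(i) For every $\delta$ the regret of the score rule is at most $U(\delta)$. Moreover $2U(\delta)/(1-\delta)=1+O((\delta-\gamma)^2)$ near $\gamma$.*

*(ii) If $s=u+v\le1$ then $(1-s)N^*_\gamma(u,v)\le1-s^2/12$.*

**Proof.** Let $\tau$ be the possibly infinite length of a run on an action with mean $x$, and let $g=E\delta^\tau\in[0,\delta]$. Conditioning on the first payoff gives $g=\delta(1-x)+\delta xg^2$. With $G=\frac{1-g}{1+g}$ and $G_0=\frac{1-\delta}{1+\delta}$ this becomes
$$x=\frac12+\frac{1+\delta}{4\delta}\Big(G-\frac{G_0}G\Big),\qquad G_0\le G\le1. \tag{2}$$
From now on let $g,G$ refer to the worse action and $h,H$ to the better one. Then $r=G/H$ lies in $[G_0,1]$. Summing over runs,
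$$N^*_\delta=\frac{(1+h)(1-g)}{(1-\delta)(1-gh)}=\frac{2r}{(1-\delta)(1+r)}. \tag{3}$$
By (2) and (3),
$$L_\delta=\frac{1+\delta}{4\delta}\cdot\frac{1-r}{1+r}\Big(G+\frac{G_0}H\Big).$$
The last factor is at most $r+G_0$, the difference being $(G-G_0)(1-H)/H$. Setting $r_0=2\sqrt{\delta/(1+\delta)}-1$ and completing the square,
$$L_\delta\le\frac{1+\delta}{4\delta}\cdot\frac{(1-r)(r+G_0)}{1+r}=U(\delta)-\frac{1+\delta}{4\delta}\cdot\frac{(r-r_0)^2}{1+r}. \tag{4}$$
At $r=G_0$ the middle expression equals $(1-\delta)/2$. At $\delta=\gamma$ we have $r_0=G_0=2\gamma-1=\gamma^3$, because $\gamma+\gamma^2=1$. Since $r_0-G_0$ is smooth in $\delta$, this proves (i).

Now let $\delta=\gamma$. Equation (3) gives $r-G_0=G_0(1+r)(N^*_\gamma-1)$, so (4) yields
$$R_\gamma\le1-\frac{G_0(1+r)}{2\gamma}(N_\gamma^*-1)^2\le1-\gamma^3(N^*_\gamma-1)^2 .$$
As $2p_1=1$ and $2p_2=s$, we have $N^*_\gamma-1\ge\gamma s$. Part (ii) follows from $\gamma^5>1/12$. ■

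By (1) and monotonicity, $V(\delta)=(1-\delta)/2$ for $\delta\le\gamma$. In this range a rule therefore attains minimax regret if and only if $R_\delta\le1$ in every decision problem.

This value of $V$ is the one stated by Schlag (2003). We have derived it separately for two reasons. We need the quadratic slack in (ii). Also, the two round memory rule of his Proposition 9 narrowly misses the value at $\delta=\gamma$: with means $0.9$ and $0$, the formula given there yields regret $0.1913\ldots$, whereas $(1-\gamma)/2=0.1909\ldots$.

### 3.2 The Result

**Proposition 2** *(i) If $\delta\le1/2$ then $M(\delta)=2$ and $B(\delta)=1$. If $1/2<\delta<\gamma$ then $4\le M(\delta)<\infty$.*

*(ii) As $\delta$ increases to $\gamma$,*
$$M(\delta)=2\log\log\frac1{\gamma-\delta}+O(1),\qquad B(\delta)=\frac12\log\frac1{\gamma-\delta}+O(1).$$

*(iii) $M(\gamma)=B(\gamma)=\infty$. At $\delta=\gamma$, the infimum of maximal regret over mixtures of at most $k$ deterministic rules is $V(\gamma)+\exp(-\Theta(2^{k/2}))$ as $k\to\infty$.*

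*(iv) As $\delta$ decreases to $\gamma$, the expressions in (ii), with $\delta-\gamma$ in place of $\gamma-\delta$, are lower bounds on $M(\delta)$ and $B(\delta)$.*

*(v) There is a mixture of countably many deterministic rules that attains minimax regret for all $\delta\le\gamma$ and uses a finite expected number of coin tosses.*

## 4 Mixtures of Deterministic Rules

### 4.1 Necessary Conditions

When $\delta>1/2$, each deterministic response to the payoff $1/2$ can be exploited.

**Proposition 3** *If $1/2<\delta\le\gamma$ then $M(\delta)\ge4$.*

**Proof.** Let a finite mixture attain minimax regret. By (1), $\alpha_a=\alpha_b=1/2$. Suppose that only one of its rules, $f$, starts with $a$.

If $f(a,1/2)=a$, let $b$ always pay 1 and let $a$ pay $1/2$ with probability $\eta$ and 0 otherwise. If $f(a,1/2)=b$, let $b$ always pay 0 and let $a$ pay $1/2$ with probability $\eta$ and 1 otherwise. In either case $R_\delta\ge(1-\eta/2)(1+\delta\eta)$, which exceeds 1 for small $\eta>0$. So at least two rules start with $a$, and likewise with $b$. ■

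We now turn to discount factors near $\gamma$. For $0<\rho\le1/25$, say that $(\phi,\delta)$ is *$\rho$-critical* if
$$|\delta-\gamma|\le\rho\qquad\text{and}\qquad\sup_DR_\delta(\phi,D)\le1+\rho^2 .$$
Let $A_c(z)$ be the set of deterministic rules that start with $c$ and choose the other action in round two or three when the first two payoffs of $c$ are $1-z$ and $0$.

**Lemma 4** *There is a constant $C$ such that for every $\rho$-critical $(\phi,\delta)$, each action $c$ and all $z\in[0,1]$,*
$$\frac zC-\rho\;\le\;\phi(A_c(z))\;\le\;C(\sqrt z+\rho).$$

**Proof.** Take $c=a$, and write $A=\phi(A_a(z))$ and $\kappa=\delta+\delta^2$. Then $1/2<\delta<2/3$ and $|\kappa-1|\le3\rho$. By (1), $|2\alpha_a-1|\le\rho^2$.

*Lower bound.* Let $b$ always pay 1, and let $a$ pay $1-z$ with probability $\rho$ and 0 otherwise. A rule that starts with $a$ and is not in $A_a(z)$ chooses $a$ in both rounds two and three with probability at least $\rho(1-\rho)$. Hence
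$$N_\delta\ge2\alpha_a+2(\alpha_a-A)\kappa\rho(1-\rho)\ge1+\rho-2\kappa\rho A-O(\rho^2).$$
On the other hand,
$$N_\delta\le\frac{1+\rho^2}{1-\rho(1-z)}=1+\rho-\rho z+O(\rho^2).$$
Together these give $z\le2\kappa A+O(\rho)$.

*Upper bound.* Put $\eta=\sqrt z+\rho$. We may assume $\eta\le1/2$, since otherwise the bound holds with $C=2$. Let $F$ be the set of deterministic rules that switch after a first payoff of 0. Averaging over $D_a$ and $D_b$ gives $1+\delta(1-\phi(F))\le1+\rho^2$, so $\phi(F)\ge1-2\rho^2$.

Let $D$ be the problem in which $b$ always pays 0, while $a$ pays 0 with probability $\eta$ and $1-z$ otherwise. Let $D'$ be the same problem with the actions exchanged. For a deterministic rule $f$ that starts with $a$, add up its expected discounted number of worse choices in $D$ and in $D'$. The sum includes the following distinct contributions.

- Round one in $D'$ contributes 1.
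- If $f\in F$, round two in $D$ after a first payoff of 0 contributes $\eta\delta$.
- If $f\in F$, the history $(a,0,b,0)$ has probability $\eta$ in each problem, and the next choice is the worse action in one of them. This contributes $\eta\delta^2$.
- If $f\in A_a(z)$, histories in $D$ with first payoff $1-z$ contribute at least $\eta(1-\eta)\delta^2$.

The first three contributions arise symmetrically for rules that start with $b$. Therefore
$$1+\eta\kappa\,\phi(F)+\eta(1-\eta)\delta^2A\;\le\;\frac{N_\delta(\phi,D)+N_\delta(\phi,D')}2\;\le\;\frac{1+\rho^2}{(1-z)(1-\eta)}.$$
Since $\rho\le\eta$ and $z\le\eta^2$, both the right side and $1+\eta\kappa\phi(F)$ equal $1+\eta+O(\eta^2)$. Thus $A=O(\eta)$. ■

The lemma forces the weights of a finite mixture to be spread over many scales.

**Proposition 5** *Let $(\phi,\delta)$ be $\rho$-critical. Then $\phi$ mixes at least $2\log\log(1/\rho)-O(1)$ deterministic rules. If all its weights are multiples of $2^{-n}$, then $n\ge\frac12\log(1/\rho)-O(1)$.*

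**Proof.** We may assume that the mixture is finite. Let $w_1\ge\dots\ge w_k$ be the weights of the rules that start with $c$. Put $S_i=\rho+\sum_{j\ge i}w_j$, so that $S_{k+1}=\rho$ and $S_1\ge1/3$.

Fix $i\le k$ and let $z=2CS_{i+1}$. If $z\le1$, Lemma 4 gives
$$\phi(A_c(z))\ge2S_{i+1}-\rho>\sum_{j>i}w_j .$$
So $A_c(z)$ contains one of the first $i$ rules, and
$$w_i\le\phi(A_c(z))\le C\big(\sqrt{2CS_{i+1}}+S_{i+1}\big).$$
It follows that $S_i=w_i+S_{i+1}\le\sqrt{C'S_{i+1}}$ for a constant $C'\ge1$. If $z>1$, the same inequality holds for $C'\ge8C$ because $S_i\le2$.

Iterating $S_i/C'\le(S_{i+1}/C')^{1/2}$ gives $1/(3C')\le\rho^{2^{-k}}$, that is,
$$k\ge\log\log(1/\rho)-\log\log(3C').$$
Adding over the two starting actions proves the first claim.

For the second claim we may assume $2C\rho\le1$. With $z=2C\rho$, Lemma 4 gives $0<\phi(A_c(z))=O(\sqrt\rho)$. This probability is a multiple of $2^{-n}$. ■

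### 4.2 Sufficient Conditions

#### 4.2.1 One coin toss

The *digit rule* picks its first action with a fair coin and writes the first payoff in binary as $x=\sum_{k\ge1}d_k2^{-k}$, using a fixed convention with $1=0.11\ldots$. In round $k+1$ it chooses the first action if and only if $d_k=1$. All later payoffs are ignored.

**Proposition 6** *The digit rule attains minimax regret for all $\delta\le1/2$.*

**Proof.** If the first action is the worse one, the discounted number of worse choices is $1+\sum_kd_k\delta^k\le1+x$. If it is the better one, this number is $\sum_k(1-d_k)\delta^k\le1-x$. Taking expectations and adding gives $N_\delta\le1+v+u$. Hence $R_\delta\le1-s^2$. ■

If $(2\delta)^n\le1-\delta$, both inequalities survive when every digit after the $n$th is replaced by $d_n$. So for each $\delta<1/2$ finitely many digits suffice. One digit suffices for $\delta\le1/3$, which is the range in Schlag (2003, Proposition 8).

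#### 4.2.2 Up to the golden ratio

We first replace the Bernoulli lotteries by a finite lottery. This causes a rounding error of first order in $s$, which the quadratic slack in Proposition 1 cannot absorb. We then cancel the error by occasionally breaking the tie in round three the other way. No attempt is made to keep the constants small.

Let $y(x)=\min\{x,1-x\}$ and $m=2^{33}$. Each of the following rules picks its first action with a fair coin, records every payoff as a success or a failure, and computes the score from these records.

- The rule $\psi$ records $x$ as a success if and only if $x\ge1/2$, and follows the score rule.
- The rule $\phi_0$ draws $\theta_1,\dots,\theta_{21}$ independently and uniformly from $\{2/m,3/m,\dots,(m+1)/m\}$. It acts like $\psi$, except that in round $t\le21$ it reverses the record of the payoff $x_t$ if $y(x_t)\ge\theta_t$.
- For $z>0$, the rule $\psi_z$ acts like $\psi$ except in round three. There it chooses the action not chosen in round one if the records are (success, failure) and $y(x_1)\ge z$, or if they are (failure, failure) and $y(x_2)\ge z$. In both cases the score is zero, so $\psi$ would choose the first action.

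Each of $\psi$ and $\psi_z$ mixes two deterministic rules, and $\phi_0$ mixes at most $2m^{21}$.

Let $J\in\{1,2,\dots,\infty\}$ and let $(w_j)$ be a sequence of length $J$ with
$$w_1=2^{-24},\qquad2^{16}w_{j-1}^2\le w_j\le w_{j-1}/2\quad(j\ge2). \tag{5}$$
Put $z_0=1/m$, $z_j=2^7w_j^2$ for $j\ge1$, and $z_\infty=0$. The $z_j$ decrease, and $w_j\ge2^9z_{j-1}$. Define
$$\phi_J=\phi_0+\sum_{j=1}^Jw_j(\psi_{z_j}-\psi).$$
This is a probability measure. Indeed, $\phi_0$ coincides with $\psi$ when all $\theta_t$ exceed $1/2$, an event of probability at least $2^{-21}$, while $\sum_jw_j\le2^{-23}$. The rule $\phi_J$ mixes at most $2m^{21}+2J$ deterministic rules.

**Proposition 7** *The rule $\phi_J$ satisfies $\sup_DR_\gamma(\phi_J,D)\le1+720z_J^2$. It attains minimax regret for all $\delta\le\gamma-120z_J$.*

**Proof.** Every rule has $N_\gamma\le2/(1-\gamma)<6$, so $R_\gamma<1$ when $s\ge0.9$. Fix a decision problem with $s<0.9$.

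*Step 1: rounding.* Call a payoff *deceptive* if it comes from the better action and is below $1/2$, or comes from the worse action and is at least $1/2$. For $Y\subseteq[0,1/2]$ let
$$\nu_+(Y)=\sum_cP_c\big(x\text{ is deceptive and }y(x)\in Y\big),$$
and define $\nu_-$ in the same way for payoffs that are not deceptive. The two measures have combined mass 2. Let $\mu$ be the mass of $\nu_+$. Then
$$s=\int(1-y)\,d\nu_++\int y\,d\nu_-,\qquad\mu\le2s.$$

In the first 21 rounds, $\phi_0$ reverses a record with probability $q(y)=\max\{0,\lfloor my\rfloor-1\}/m$. The bias $\beta(y)=y-q(y)$ satisfies
$$\min\{y,z_0\}\le\beta(y)\le\min\{y,2z_0\}. \tag{6}$$
Call a record *misleading* if it is a failure of the better action or a success of the worse one. Let $u'$ and $v'$ be the respective probabilities of such records in these rounds, and put $\beta_\pm=\int\beta\,d\nu_\pm$. Then
$$s':=u'+v'=\int(1-q)\,d\nu_++\int q\,d\nu_-=s+\beta_+-\beta_- .$$
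In particular $\mu/2\le s'\le2s$ and $s'\le s+4/m<1$. Since $\beta_-\le s$, we also have $s'^2\ge(s-\beta_-)^2\ge s^2-2\beta_-$. Proposition 1(ii) and $1\le N^*_\gamma<6$ now give
$$(1-s)N^*_\gamma(u',v')\le1-\frac{s'^2}{12}+6\beta_+-\beta_-\le1-\frac{s^2}{12}+6\beta_+-\frac56\beta_- . \tag{7}$$

*Step 2: later rounds.* Under each of $\phi_0$, $\psi$ and $\psi_z$, a record is misleading with conditional probability at most $2s$ given the past. For $t\ge3$, the worse action is chosen in round $t+1$ only if at least $k=\lceil t/2\rceil\ge2$ of the first $t$ records are misleading. A union bound over at most $4^k$ sets of rounds gives
$$p_{t+1}\le\min\{1,(8s)^k\}\le64s^2\qquad(t\ge3). \tag{8}$$
Through round 22, the choices of $\phi_0$ are distributed as those of the score rule with means $1-u'$ and $v'$. Since $128\sum_{t\ge22}\gamma^t=128\gamma^{20}<1/100$,
$$N_\gamma(\phi_0)\le N^*_\gamma(u',v')+s^2/100. \tag{9}$$

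*Step 3: the effect of a correction.* The rules $\psi_z$ and $\psi$ agree in rounds one and two. Let $u''$ and $v''$ be the probabilities of a deceptive payoff from the better and the worse action, so that $u''+v''=\mu$.

Suppose the first action is the better one. The exception in round three then causes a worse choice. It requires a deceptive payoff of the better action together with a nondeceptive payoff that has $y\ge z$. The latter comes from the better action in the case (success, failure) and from the worse action in the case (failure, failure). So the exception has probability $u''\nu_-(y\ge z)$.

Suppose the first action is the worse one. The exception then prevents a worse choice. It requires a nondeceptive payoff of the worse action together with a deceptive payoff that has $y\ge z$, again with one case for each action. Its probability is $(1-v'')\nu_+(y\ge z)$.

Thus passing from $\psi$ to $\psi_z$ raises $2p_3$ by at most $2s\,\nu_-(y\ge z)-\nu_+(y\ge z)+4s^2$. By (8), later rounds add at most $128\gamma s^2$ to $N_\gamma$. As $1/3<\gamma^2<1/2$,
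$$N_\gamma(\psi_z)-N_\gamma(\psi)\le s\,\nu_-(y\ge z)-\tfrac13\nu_+(y\ge z)+100s^2. \tag{10}$$

*Step 4: adding up.* Let $\lambda(y)=\sum_jw_j1_{\{y\ge z_j\}}$. We have $s\lambda\le s^2/100+25\lambda^2$, and hence
$$s\int\lambda\,d\nu_-\le\frac{s^2}{50}+25\int\lambda^2d\nu_- .$$
Combine this with (7), (9) and (10), using that $N_\gamma$ is linear in the rule and that $0.1\le1-s\le1$. Since $\frac1{12}-\frac1{100}-\frac1{50}-100\cdot2^{-23}>\frac1{20}$, we obtain
$$R_\gamma(\phi_J)\le1-\frac{s^2}{20}+\int\Big(25\lambda^2-\frac56\beta\Big)d\nu_-+\int\Big(6\beta-\frac\lambda{30}\Big)d\nu_+ .$$

Suppose $\lambda(y)>0$, and let $j\ge1$ be the least index with $y\ge z_j$. Then $w_j\le\lambda(y)\le2w_j$, and $z_j\le\beta(y)\le2z_{j-1}$ by (6). Therefore
$$32\lambda(y)^2\le\beta(y)\le\lambda(y)/256,$$
and both integrands are negative. If instead $\lambda(y)=0$, then $\beta(y)\le y\le z_J$. Consequently
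$$R_\gamma(\phi_J)\le1-\frac{s^2}{20}+6z_J\mu. \tag{11}$$
Using $\mu\le2s$ and maximizing over $s$ proves the first claim.

For $\delta\le\gamma$, note that $\phi_J$ has $2p_2=s'\ge\mu/2$. Hence
$$R_\delta(\phi_J)\le R_\gamma(\phi_J)-(1-s)(\gamma-\delta)s'\le1+\Big(6z_J-\frac{\gamma-\delta}{20}\Big)\mu,$$
which is at most 1 when $\gamma-\delta\ge120z_J$. ■

### 4.3 Proof of Proposition 2

The sequence $\bar w_j=2^{-16-2^{j+2}}$ satisfies (5). The corresponding values of $z_j$ are $\bar z_j=2^{-25-2^{j+3}}$.

(i) Combine (1) with Propositions 3, 6 and 7, using $\bar z_j\to0$.

(ii) Let $\varepsilon=\gamma-\delta$ be small. If $\phi$ attains minimax regret then $(\phi,\delta)$ is $\varepsilon$-critical, so Proposition 5 gives the lower bounds.

For the upper bounds, let $J\ge2$ be the least index with $120\bar z_J\le\varepsilon$. Then $J=\log\log(1/\varepsilon)+O(1)$. Put $w_j=\bar w_j$ for $j<J$, and let $w_J$ be the largest power of two with $120\cdot2^7w_J^2\le\varepsilon$. Then $\bar w_J\le w_J\le\bar w_{J-1}/2$, so (5) holds.

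By Proposition 7, $\phi_J$ attains minimax regret with $2J+O(1)$ deterministic rules. All its weights are multiples of $\frac12\min\{m^{-21},w_J\}$, and $w_J=\Theta(\sqrt\varepsilon)$. This gives the bound on $B(\delta)$.

(iii) By Proposition 5, a mixture of at most $k$ rules can be $\rho$-critical only if $\log(1/\rho)=O(2^{k/2})$. So at $\delta=\gamma$ its maximal regret exceeds $V(\gamma)$ by at least $\exp(-O(2^{k/2}))$. In particular $M(\gamma)=B(\gamma)=\infty$. For the matching upper bound, apply Proposition 7 with weights $\bar w_j$ and $J=\lfloor k/2\rfloor-m^{21}$.

(iv) If $\phi$ attains minimax regret and $\delta>\gamma$ is close to $\gamma$, Proposition 1(i) shows that $(\phi,\delta)$ is $\rho$-critical with $\rho=O(\delta-\gamma)$. Apply Proposition 5.

(v) Take $J=\infty$ and weights $\bar w_j$ in Proposition 7. The mixture has finite entropy because $\sum_j\bar w_j\log(1/\bar w_j)<\infty$. A discrete distribution can be sampled with an expected number of fair coin tosses at most its entropy plus two (Knuth and Yao, 1976). ■

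## 5 Deterministic Rules

Schlag (2003, after Corollary 10) leaves open whether deterministic rules fail to attain minimax regret for every $\delta$. We extend the range in which they are known to fail, and bound the size of any failure when the individual is patient.

**Proposition 8** *(i) No deterministic rule attains minimax regret when $\delta\le0.896$.*

*(ii) Let $T=1/(1-\delta)$. Then $V(\delta)\ge1/(24\sqrt T)$, and as $T\to\infty$ there are deterministic rules with maximal regret at most $V(\delta)+O((\log T)/T)$.*

**Proof of (i).** By (1) it suffices to show $V(\delta)<1-\delta$, which we already know for $\delta\le\gamma$. The inequality $U(\delta)<1-\delta$ is equivalent to $1+2\delta^2<2\sqrt{\delta+\delta^2}$, and hence to $4\delta^4-4\delta+1<0$. This polynomial is convex and is negative at $\gamma$ and at $0.896$. Now apply Proposition 1(i). ■

Part (ii) is proved in the appendix.

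## 6 Conclusion

With two actions and $\delta<\gamma$, the fresh lottery that Bernoulli equivalent rules hold in every round can be replaced by one finite lottery at the outset. A single coin toss is enough up to $\delta=1/2$. The lottery must grow without bound as $\delta$ approaches $\gamma$, whatever the memory of the rule, and we have determined its size up to an additive constant.

The additive constant in our construction is very large, and we do not know the exact values of $M(\delta)$ between $1/2$ and $\gamma$. Above $\gamma$ we have only lower bounds on $M(\delta)$. In particular, we do not know whether it becomes finite again, or whether it ever equals one when $\delta>0.896$.

## A Randomizing with Observed Payoffs

The proof of Proposition 8(ii) combines two known devices. One is to thin out a mixed strategy by sampling (Althöfer, 1994; Lipton and Young, 1994; for a use in bandits see Bubeck et al., 2019). The other is to extract fair bits from the data (von Neumann, 1951), an idea familiar from inference with limited memory (see Berg et al., 2023). Problems with too little noise to supply the bits are handled separately.

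**Proof of Proposition 8(ii).** *Step 1: the lower bound.* This step is standard. Consider the two Bernoulli problems with means $(1\pm\Delta)/2$, where $\Delta=1/(3\sqrt T)$. Each observation contributes $\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ to the Kullback–Leibler divergence between them. By Pinsker's inequality, the total variation distance after at most $T$ observations is below $1/2$. So $p_t\ge1/4$ on average over the two problems for all $t\le T+1$. These rounds have total weight at least $1-\delta^T>1/2$, whence $V(\delta)\ge\Delta/8$.

*Step 2: a small mixture.* Let $n=\lceil T\rceil$ and $k=\lceil4\log n\rceil$, and take a rule with maximal regret at most $V(\delta)+1/T$. Consider the problems with payoffs in $\{0,1/n,\dots,1\}$ whose probabilities are multiples of $n^{-3}$. There are $\exp(O(n\log n))$ of them.

Draw $2^k$ deterministic rules independently from the chosen rule. In each of these problems, Hoeffding's inequality shows that their average regret exceeds $V(\delta)+2/T$ with probability at most $e^{-2n^2}$. For large $T$, some list of $2^k$ rules therefore meets this bound in all of them.

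Changing both payoff distributions by at most $\eta$ in total variation changes the expected payoff in round $t$ by at most $t\eta$, and hence regret by at most $(T+1)\eta$. Taking $\eta=O(n^{-2})$ covers all distributions on the grid. Finally, let the rules round every payoff down to the grid, which costs at most $1/n$. The uniform mixture over the list then has regret at most $V(\delta)+O(1/T)$ in every problem.

*Step 3: a rule for little noise.* Let $\sigma=1/100$ and $h=2\sigma\sqrt T$. Let $f$ sample the two actions in pairs until their cumulative payoffs differ by at least $h$, and then choose the leader forever.

Suppose both variances are at most $\sigma^2$ and the means differ by $\Delta>0$. By Wald's identity the expected number of pairs is at most $(h+1)/\Delta$, so sampling costs at most $(h+1)/T$.

Let $\xi$ be the payoff of the better action minus that of the worse in one pair, and let $\theta=\Delta/(2\sigma^2+\Delta)$. Then $Ee^{-\theta\xi}\le1-\theta\Delta+\theta^2(2\sigma^2+\Delta^2)\le1$. By optional stopping, $f$ settles on the worse action with probability at most $e^{-\theta h}$. The resulting regret is at most $\Delta e^{-\theta h}$. This is at most $4\sigma^2/h$ if $\Delta\le2\sigma^2$, and at most $e^{-h/2}$ otherwise.

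So in these problems $f$ has regret at most $4\sigma/\sqrt T+O(1/T)$. By Step 1 this is below $V(\delta)$ for large $T$.

*Step 4: the deterministic rule.* Choose each action $2\ell$ times and split its payoffs into $\ell$ pairs. Each pair with unequal payoffs yields a bit that says which payoff was larger. Conditional on which pairs are unequal, these bits are independent and fair. If there are at least $k$ bits, use the first $k$ to select a rule from the list in Step 2. Otherwise select $f$. Start the selected rule from an empty history.

If some action has variance above $\sigma^2$, each of its pairs is unequal with probability at least $2\sigma^2$. For a suitable $\ell=O(\log T)$, Hoeffding's inequality then shows that $f$ is selected with probability at most $1/T$. If neither action has variance above $\sigma^2$, Step 3 applies to $f$. In both cases the continuation has regret at most $V(\delta)+O(1/T)$. The initial rounds add at most $4\ell/T$. ■
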